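# CONVEX STATE CONSTRAINTS AS A TEST OF CONVEXITY IN CONTROL PROBLEMS OF BOLZA

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cost and dynamics of a problem of Bolza are held fixed while a convex, time-dependent state constraint varies. The system is linear, controllable on every interval, and of dimension at least two, with controls in a subspace. The running cost is convex and superlinear in the control, continuous in time and state relative to its own size, and of at most polynomial growth along one ray. It is shown that local minima are global under every constraint if and only if the cost functional is convex. Uniqueness of the minimum under every constraint also forces convexity. For suitably differentiable data, so does sufficiency of the maximum principle. For $C^2$ data with the strengthened Legendre condition and affine endpoint constraints, a nonconvex functional can be given arbitrarily many separated local minima. The characterization fails in dimension one, on proper open convex state domains, and under every growth bound weaker than polynomial.

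**1. Introduction.** A convex problem of Bolza remains convex when a convex state constraint is added. Its local minima are therefore global, whatever the constraint. Rockafellar [11] showed that, under mild qualifications, they are characterized by a maximum principle with a costate of bounded variation. We ask whether anything short of convexity can give such a guarantee.

The problem to be studied is:

$$\text{Minimize}\quad F(x)=\int_0^1 f(t,x(t),u(t))\,dt+l(x(0),x(1)) \tag{1.1}$$

subject to

$$\dot x(t)=A(t)x(t)+u(t),\qquad u(t)\in V\quad\text{a.e.}, \tag{1.2}$$

$$x(t)\in X(t)\quad\text{for every } t. \tag{1.3}$$

Here $V$ is a subspace of $R^n$, and the sets $X(t)$ are closed and convex. This is the model of [11] with a linear control set, except that no convexity in the state is required of the cost. The data $f,l,A,V$ are fixed, and only $X$ varies. For which data is every local minimum global, for all $X$?

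One might expect many. The usual way to expose nonconvexity is to add a linear term to the cost, and that is not allowed here. Moreover, the property is preserved by changes of variable which preserve convex sets, although these destroy convexity of the cost. In dimension one this applies to every monotone change of variable, and in a half-space to projective ones.

Nevertheless, for $n\ge2$ and under the assumptions of § 2, the property holds exactly when $F$ is convex (Theorem 1). The reason can be put mechanically. Confine the state to a moving segment, like a bead on a wire, and give the wire a short, violent sideways jerk. The bead pays a price which depends on its position. Either this price already creates a false minimum, or, because the line carrying the wire is infinite in both directions, it is so rigid that any convex function can be imitated by it. The constraint thus manufactures the missing perturbations of the cost.

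The plan is as follows. The assumptions and the main theorem are stated in § 2, and the theorem is proved in §§ 3 and 4. In § 5 we show, for smooth data, that the number of separated local minima is either always one or unbounded. In § 6 we prove a converse to the sufficiency theorem of [11], in which one linear state inequality is enough. In § 7 we show that the hypotheses on dimension, growth and state domain are sharp. Nothing is claimed for bounded control sets, or when only time-independent constraints are admitted.

Sufficiency theorems based on convexity may be found in [6], [11], [12]. For a single given problem, sufficiency of the first-order conditions is equivalent to various forms of invexity [7], [1], [8], which are much weaker than convexity. The nearest rigidity results known to us are those of Zolezzi [13] and Christof and Hafemeyer [3]. They deduce affinity of a system from well-posedness or uniqueness for all tracking costs, so there it is the cost that varies. Debreu and Koopmans [4] showed that a quasiconvex sum of nonconstant functions of independent variables has at most one nonconvex term. Our theorem has a similar flavor, but pointwise constraints do not even yield quasiconvexity directly, as § 7 shows.

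Three ideas are borrowed. Effective forces produced by rapidly moving constraints are familiar from Kapitza's pendulum; see [2]. Persistence of local minima under variational convergence is the principle of Kohn and Sternberg [5]. Detecting nonconvexity by a quadratic penalty is standard in nonsmooth analysis; compare [9].

**2. The Bolza functional.** Let $\mathscr A$ and $\mathscr C$ be the Banach spaces of absolutely continuous and of continuous functions from $[0,1]$ to $R^n$. An *arc* is an $x\in\mathscr A$ whose *control* $u=\dot x-Ax$ takes values in $V$. We set $F=+\infty$ at all other elements of $\mathscr C$.

Throughout, $A$ is bounded and measurable, so the Lipschitz arcs are those with bounded control. The function $f$ is finite and continuous on $[0,1]\times R^n\times V$ and convex in $u$, with $f(0,0,u)/|u|\to\infty$ as $|u|\to\infty$. Also $l=l_0+l_1$, where $l_1$ is finite and continuous and $l_0$ is lower semicontinuous, proper and convex. Endpoint constraints are contained in $l_0$. The next two assumptions are always in force.

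CONTROLLABILITY ASSUMPTION. *On every nondegenerate subinterval of $[0,1]$, any two points of $R^n$ can be joined by a Lipschitz arc.*

The joining control can then be chosen to depend linearly on the two points. The assumption holds if $V=R^n$, or if $A$ is constant and Kalman's rank condition holds.

CONTINUITY ASSUMPTION. *For each bounded $K\subset R^n$ there is a finite nondecreasing function $\omega$, with $\omega(0^+)=0$, such that for $x,x'\in K$ and all $t,t',u$,*

$$|f(t',x',u)-f(t,x,u)|\le\omega(|t'-t|+|x'-x|)\,(1+|f(t,x,u)|). \tag{2.1}$$

This follows from the classical condition $|f_t|+|f_x|\le C(1+|f|)$. By convexity and continuity, $f\ge -C(1+|u|)$ for $x\in K$. Hence (2.1) makes $f$ superlinear in $u$, uniformly on $[0,1]\times K$. In each estimate below the states are bounded, and we add a constant to $f$ so that $f\ge1$ there. With a new $\omega$ we then have

$$f(t',x',u)\le\big(1+\omega(|t'-t|+|x'-x|)\big)f(t,x,u). \tag{2.2}$$

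LEMMA 1. (a) *$F$ is lower semicontinuous on $\mathscr C$ and bounded below on bounded sets, as is the integral in* (1.1) *taken over any subinterval. A bounded subset of $\mathscr C$ on which $F$ is bounded above has equi-integrable derivatives and is relatively compact.*

(b) *If $F(x)$ and $F(z)$ are finite, then $F((1-s)x+sz)$ is finite and continuous for $0\le s\le1$.*

(c) *If $F(x)$ is finite, there are Lipschitz arcs $x_k\to x$ in $\mathscr C$ with $F(x_k)\to F(x)$. They can be made to agree with $x$ at any given finite set of times.*

*Proof.* Superlinearity gives the equi-integrability and compactness. If $x_k\to x$ with bounded costs, the controls converge weakly in $L^1$. By (2.2), $f(t,x_k,u_k)\ge(1-o(1))f(t,x,u_k)$, and a convex integral functional is weakly lower semicontinuous. This proves (a).

Part (b) follows from (2.2), convexity in $u$, dominated convergence, and the continuity of $l_0$ on segments in its effective domain [10, Cor. 7.5.1].

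For (c), include $0$ and $1$ among the given times, and work between two consecutive ones. Let $u_k=u$ where $|u|\le k$ and $u_k=0$ elsewhere. Choose positive $\varepsilon_k\to0$ with $\|u-u_k\|_1\le\varepsilon_k$. By controllability there are uniformly bounded controls $w_k$ such that $(1-\varepsilon_k)u_k+\varepsilon_kw_k$ leads to the same terminal state as $u$. These controls converge to $u$ almost everywhere and in $L^1$. Their running costs are dominated by a multiple of $f(t,x,u)$. ∎

For a constraint $X$, let $S$ be the set of $x\in\mathscr C$ satisfying (1.3). An arc in $S$ of finite cost is *feasible*. It is *strictly feasible* if $x(t)\in\operatorname{int}X(t)$ for all $t$. It is *locally optimal* if it minimizes $F$ over its own neighborhood in $S$, in the topology of $\mathscr C$.

A *tube* is a constraint with compact convex values which is continuous in the Hausdorff metric and has a strictly feasible arc. Optimal arcs exist in every tube, by Lemma 1.

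GROWTH ASSUMPTION. *There is a unit vector $e\in V$ such that*

$$\liminf_{r\to\infty}\frac{\log f(0,0,re)}{\log r}<\infty. \tag{2.3}$$

THEOREM 1. *Let $n\ge2$, and let the assumptions of controllability, continuity and growth hold. Then the following are equivalent:*

(a) *$F$ is convex;*

(b) *in every tube, each locally optimal arc is optimal;*

(c) *in every tube, the set of optimal arcs is connected in $\mathscr C$.*

Clearly (a) implies (b) and (c). The converse implications are proved at the end of § 4.

**3. Traps and wells.** A *configuration* is a finite family $\mathbf x=(x^1,\dots,x^N)$ of arcs. Its *hull* is

$$[\mathbf x]=\{y\in\mathscr C\mid y(t)\in\operatorname{co}\{x^1(t),\dots,x^N(t)\}\text{ for every }t\}.$$

Let $\Psi:[\mathbf x]\to R\cup\{+\infty\}$ be finite at each $x^j$. For closed sets $Z^j\subset\mathscr C$, consider the inequalities

$$\Psi(x^j)<\Psi(y)\quad\text{for all } y\in Z^j\cap[\mathbf x],\qquad j=1,\dots,N. \tag{3.1}$$

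We call $(\Psi,\mathbf x)$ a *trap* if $N=2$ and (3.1) holds with $Z^1=\operatorname{bd}O$ and $Z^2=\operatorname{cl}O$, for some open set $O$ containing $x^1$. We call it an *$N$-fold well* if (3.1) holds with $Z^j=\operatorname{bd}O^j$, for some disjoint open sets $O^j$ containing $x^j$. We say that $\Psi$ *has* a trap or well if it forms one with some configuration.

A sequence $(\Psi_k,\mathbf x_k)$ *approximates* $(\Psi,\mathbf x)$ if:

(i) $x_k^j\to x^j$ in $\mathscr C$ and $\Psi_k(x_k^j)\to\Psi(x^j)$ for each $j$;

(ii) whenever $y_k\in[\mathbf x_k]$ and $\Psi_k(y_k)\le\alpha+o(1)$ along a subsequence, with $\alpha$ finite, a further subsequence converges in $\mathscr C$ to some $y\in[\mathbf x]$ with $\Psi(y)\le\alpha$.

LEMMA 2. *If $(\Psi_k,\mathbf x_k)$ approximates a trap, or an $N$-fold well, then it is itself one for all large $k$.*

*Proof.* Use the same open sets. If (3.1) failed for some $j$ and infinitely many $k$, then (i) and (ii) would give $y\in Z^j\cap[\mathbf x]$ with $\Psi(y)\le\Psi(x^j)$. ∎

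LEMMA 3. *If $F$ has a trap, then* (b) *and* (c) *of Theorem 1 both fail. If $F$ has an $N$-fold well, there is a tube for which*

$$\inf_{S\cap O^j}F<\inf_{S\cap\operatorname{bd}O^j}F,\qquad j=1,\dots,N. \tag{3.2}$$

*Proof.* With $B$ the closed unit ball, define the tube

$$X(t)=\operatorname{co}\{x^1(t),\dots,x^N(t)\}+\varepsilon B. \tag{3.3}$$

By Lemma 1(a), for small $\varepsilon$ the inequalities (3.1) for $F$ remain true with $S$ in place of $[\mathbf x]$. Fix such an $\varepsilon$. For a well this gives (3.2), again by Lemma 1(a).

For a trap, minimize $F$ over $S\cap\operatorname{cl}O$. The minimizer lies in $O$, so it is locally optimal, but it costs more than $x^2$. Thus (b) fails.

Next consider the tubes $X_r(t)=(1-r)x^1(t)+rX(t)$, $0<r\le1$. None has an optimal arc on $\operatorname{bd}O$, since $x^1$ is feasible. Let $I$ be the set of $r$ for which some optimal arc lies in $\operatorname{cl}O$. Let $J$ be the set for which some optimal arc lies outside $O$. These sets cover $(0,1]$, small $r$ belong to $I$, and $1\in J$.

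Both sets are closed in $(0,1]$. Indeed, let $r_k\to r$. If $w$ is feasible for $X_r$, then $x^1+\min\{1,r_k/r\}(w-x^1)$ is feasible for $X_{r_k}$, and its cost tends to $F(w)$ by Lemma 1(b). Hence optimal arcs for $X_{r_k}$ have a cluster point which is optimal for $X_r$.

It follows that some $r$ lies in $I\cap J$. For this $r$ the set of optimal arcs is disconnected by $\operatorname{bd}O$. ∎

LEMMA 4. *If $F$ is not convex, there is a bounded measurable $\nu$ such that $w\mapsto F(w)+\int_0^1\nu\cdot w\,dt$ has a trap.*

*Proof.* Choose arcs $x,z$ of finite cost and $m=(1-s)x+sz$, $0<s<1$, with $F(m)>(1-s)F(x)+sF(z)$. Let $y_k$ minimize $F+k\|\cdot-m\|_2^2$ over the hull $[x,z]$. By Lemma 1, $F(y_k)\le F(m)<\infty$ and $y_k\to m$ in $\mathscr C$. So we can fix $k$ for which $y=y_k$ satisfies $F(y)>(1-s)F(x)+sF(z)$.

Put $F_1(w)=F(w)+2k\int(y-m)\cdot w\,dt$. Minimality of $y$ gives

$$F_1(w)-F_1(y)\ge-k\|w-y\|_2^2\qquad\text{for } w\in[x,z].$$

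On the other hand,

$$(1-s)F_1(x)+sF_1(z)-F_1(y)=(1-s)F(x)+sF(z)-F(y)-2k\|y-m\|_2^2<0.$$

Thus, say, $F_1(z)<F_1(y)$. Let $d(t)$ be the unit vector along $z(t)-y(t)$, with $d(t)=0$ where this difference vanishes. Put $\Psi(w)=F_1(w)+\varepsilon\int d\cdot w\,dt$, with $\varepsilon>0$ so small that $\Psi(z)<\Psi(y)$. For $w\in[y,z]$,

$$\Psi(w)-\Psi(y)\ge\int_0^1|w-y|\,(\varepsilon-k|w-y|)\,dt.$$

Hence $(\Psi,(y,z))$ is a trap, with $O$ the open ball of radius $\varepsilon/2k$ about $y$. ∎

**4. Shaking the constraint.** In this section $n\ge2$ and the growth assumption holds. For a one-dimensional subspace $D$ not containing $e$, put

$$\varphi(t,a,r)=\min_{w\in V\cap D}f(t,a,re+w),\qquad r\ge0. \tag{4.1}$$

This is the least cost of moving across the direction $D$ at speed $r$. It is convex and superlinear in $r$, and it inherits (2.2).

If $\varphi(0,0,2r)/\varphi(0,0,r)$ tended to infinity, then $\varphi(0,0,r)$ would outgrow every power of $r$, contrary to (2.3). So there are $r_k\to\infty$ along which this ratio is bounded. Put $\tau_k=1/\varphi(0,0,r_k)$.

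The functions $\tau_k\varphi(t,a,\sigma r_k)$ are convex in $\sigma\in[0,2]$ and locally uniformly bounded. They are bounded below by $o(1)$ and tend to zero at $\sigma=0$. By these facts and (2.2), we can pass to a subsequence so that

$$g_D(t,a,\sigma)=\lim_k\tau_k\varphi(t,a,\sigma r_k) \tag{4.2}$$

exists, locally uniformly on $[0,1]\times R^n\times[0,2)$. The limit is continuous, and it is convex and nondecreasing in $\sigma$, with

$$g_D(t,a,0)=0<g_D(t,a,1). \tag{4.3}$$

One such limit is fixed for each $D$.

LEMMA 5. *Let $\mathbf x$ consist of Lipschitz arcs of finite cost, and let $0<t_1<\dots<t_m<1$. Suppose that, for each $i$, the convex hull $I_i$ of the points $x^j(t_i)$ lies on a line with direction $D_i\not\ni e$. Let $\sigma_i:I_i\to[0,2)$ be continuous and convex, and let $M>0$. Define*

$$\Psi(y)=F(y)+M\sum_i g_{D_i}\big(t_i,y(t_i),\sigma_i(y(t_i))\big). \tag{4.4}$$

*Then there are configurations $\mathbf x_k$ such that $(F,\mathbf x_k)$ approximates $(\Psi,\mathbf x)$.*

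*Proof.* Choose $\delta_0>0$ so that the intervals $[t_i,t_i+2\delta_0]$ are disjoint and lie in $(0,1)$. The arcs are changed only on these intervals. We describe one of them, dropping the index $i$ from $D$, $\sigma$ and $g$. Write $a^j=x^j(t_i)$, $t_k'=t_i+M\tau_k$ and $J_k=[t_i,t'_k]$.

Let $v_k^j\in\sigma(a^j)r_ke+(V\cap D)$ attain the minimum defining $\varphi(t_i,a^j,\sigma(a^j)r_k)$. Since $\tau_kf(t_i,a^j,v_k^j)$ is bounded, superlinearity gives $\tau_k|v_k^j|\to0$.

Let $x_k^j$ start from $a^j$ and use the constant control $v_k^j$ on $J_k$. Afterwards it uses the control of $x^j$, plus a correction on $[t_i+\delta_0,t_i+2\delta_0]$ which returns it to $x^j$. By controllability the correction can be chosen to tend uniformly to zero. Then $x_k^j\to x^j$ in $\mathscr C$. By (2.2) and (4.2), the cost incurred on $J_k$ tends to $Mg(t_i,a^j,\sigma(a^j))$. The remaining cost tends to $F(x^j)$ by bounded convergence. This proves (i).

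For (ii), let $y_k\in[\mathbf x_k]$ have bounded costs and controls $u_k$. By Lemma 1 we may suppose that $y_k\to y\in[\mathbf x]$. Put $c=y(t_i)$, and write $y_k(t_k')$ as a convex combination $\sum_j\theta_k^jx_k^j(t_k')$. Passing to a subsequence, assume $\theta_k^j\to\theta^j$. Then $c=\sum_j\theta^ja^j$, and by convexity of $\sigma$,

$$s_k:=\sum_j\theta_k^j\sigma(a^j)\to s,\qquad \sigma(c)\le s<2.$$

Let $\bar u_k\in V$ be the mean of $u_k$ over $J_k$. Since $A$ and the states are bounded,

$$y_k(t_k')=\sum_j\theta_k^ja^j+M\tau_k\Big(\sum_j\theta_k^jv_k^j+O(1)\Big)=y_k(t_i)+M\tau_k(\bar u_k+O(1)).$$

The points $y_k(t_i)$ and $\sum_j\theta_k^ja^j$ both lie in $I_i$. Hence the vector $\bar u_k-s_kr_ke\in V$ stays at bounded distance from $D$, and therefore at bounded distance from $V\cap D$. Thus

$$\bar u_k=s_kr_ke+w_k+b_k,\qquad w_k\in V\cap D,\quad b_k\in V\text{ bounded}.$$

For fixed $\delta\in(0,1)$, the vector $(1-\delta)(s_kr_ke+w_k)$ is a convex combination of $\bar u_k$ and the bounded vector $-(1-\delta)b_k/\delta$. Consequently

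$$\varphi(t_i,c,(1-\delta)s_kr_k)\le f(t_i,c,\bar u_k)+O(1).$$

By (2.2) and Jensen's inequality,

$$\int_{J_k}f(t,y_k,u_k)\,dt\ge(1-o(1))\,M\tau_kf(t_i,c,\bar u_k).$$

Letting $k\to\infty$ and then $\delta\to0$, we obtain

$$\liminf_k\int_{J_k}f(t,y_k,u_k)\,dt\ge Mg(t_i,c,s)\ge Mg(t_i,c,\sigma(c)).$$

Outside the intervals $[t_i,t_i+\delta]$ apply Lemma 1(a). Inside them, but outside $J_k$, use $f\ge0$. As $\delta\to0$ this gives $\liminf F(y_k)\ge\Psi(y)$. ∎

Call the problem *flat* if $g_D(t,\cdot,\sigma)$ is constant on every line parallel to $D$, for all $D\not\ni e$, $t\in(0,1)$ and $\sigma\in[0,2)$. The next lemma is where the whole of $R^n$ is needed as state space.

LEMMA 6. *If the problem is not flat, then $F$ has a trap, and an $N$-fold well for every $N\ge2$.*

*Proof.* For some $g=g_D$ and $t_0\in(0,1)$ there are points $b,c$ on a line parallel to $D$, and a number $\sigma_b$, with $g(t_0,b,\sigma_b)<g(t_0,c,\sigma_b)$. By (4.3), $\sigma_b>0$. Choose $\sigma_c\in(0,\sigma_b)$ with $g(t_0,b,\sigma_b)<g(t_0,c,\sigma_c)$.

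Let $\sigma$ be the affine function on the line with values $\sigma_b$ and $\sigma_c$ at $b$ and $c$. It vanishes at a point $a'$, possibly very distant, such that $c$ lies between $a'$ and $b$. The function $U=g(t_0,\cdot,\sigma(\cdot))$ satisfies $0=U(a')\le U(b)<U(c)$. Choose a level strictly between $U(b)$ and $U(c)$, and let $a$ be the point of the segment $[a',c]$ nearest to $c$ at which $U$ takes that level. Then

$$U(b)<U(a)<U(c),\qquad U\ge U(a)\ \text{ on }[a,c].$$

By controllability, there are Lipschitz arcs $x^1,x^2$ of finite cost with $x^1(t_0)=a$ and $x^2(t_0)=b$. Put $\pi(y)=(y-c)\cdot(b-a)$ and $O=\{y\mid\pi(y(t_0))<0\}$. Since $F$ is bounded below on $[x^1,x^2]$, the functional $F(y)+MU(y(t_0))$ forms a trap with $(x^1,x^2)$ for large $M$. Lemmas 5 and 2 give a trap for $F$.

For wells, take distinct times $t_1,\dots,t_N$ so close to $t_0$ that each $U_i=g(t_i,\cdot,\sigma(\cdot))$ is larger at $c$ than at $a$ and $b$. Let $a_i$ and $b_i$ minimize $U_i$ on $[a,c]$ and $[c,b]$, respectively. Choose Lipschitz arcs $x^j$ of finite cost with $x^j(t_j)=b_j$ and $x^j(t_i)=a_i$ for $i\ne j$. Put

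$$O^j=\{y\mid \pi(y(t_j))>0,\ \pi(y(t_i))<0\text{ for }i\ne j\}.$$

On $[\mathbf x]\cap\operatorname{bd}O^j$, the sum $\sum_iU_i(y(t_i))$ exceeds its value at $x^j$ by a fixed positive amount. Adding a large multiple of this sum to $F$ produces an $N$-fold well. Lemmas 5 and 2 apply as before. ∎

In the flat case, constraints can imitate arbitrary convex potentials along a moving line.

LEMMA 7. *Suppose the problem is flat. Let $\mathbf x$ consist of arcs of finite cost which are collinear at every time, and let*

$$\Psi(y)=F(y)+\Lambda(y)+\int_0^1\Gamma(t,y(t))\,dt. \tag{4.5}$$

*Here $\Lambda$ is a continuous linear functional on $\mathscr A$, and $\Gamma$ is measurable in $t$, convex in its second argument, and bounded on bounded sets. If $(\Psi,\mathbf x)$ is a trap, or an $N$-fold well, then $F$ has one too.*

*Proof.* We make four successive approximations, applying Lemma 2 after each.

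First, write $\Lambda(y)=\alpha\cdot y(0)+\int p\cdot\dot y\,dt$ with $p\in L^\infty$. Choose uniformly bounded smooth $p_k\to p$ a.e., with $p_k(0)=\alpha$ and $p_k(1)=0$. The corresponding functionals are $\Lambda_k(y)=-\int\dot p_k\cdot y\,dt$. They are bounded on $[\mathbf x]$ by $C(1+\|\dot y\|_1)$. By superlinearity, an upper bound on $(F+\Lambda_k)(y_k)$ therefore gives one on $F(y_k)$. If also $y_k\to y$, equi-integrability yields $\Lambda_k(y_k)\to\Lambda(y)$. So $\Lambda$ may be replaced by some $\Lambda_k$ and absorbed into $\Gamma$.

Second, partition $[0,1]$ into equal cells with midpoints $t_i$. Let $U_i(c)$ be the integral of $\Gamma(t,c)$ over the $i$th cell. The functions $\Gamma(t,\cdot)$ are Lipschitz on bounded sets, uniformly in $t$. Thus, as the mesh tends to zero, $\sum_iU_i(y_k(t_i))\to\int\Gamma(t,y)\,dt$ whenever $y_k\to y$ in $\mathscr C$. We may therefore assume

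$$\Psi(y)=F(y)+\sum_iU_i(y(t_i)),$$

with finitely many finite convex functions $U_i$.

Third, by Lemma 1(c), we may take the $x^j$ to be Lipschitz without changing their values at the $t_i$. Suppose that for some $i$ these values span a line parallel to $e$. Since $n\ge2$, there is a Lipschitz arc $d$ vanishing at $0$, $1$ and the other nodes, with $d(t_i)$ not a multiple of $e$. Replace each $x^j$ by $x^j+\delta\,(e\cdot x^j(t_i))\,d$, with $\delta>0$ small. The values at $t_i$ remain collinear, now with direction $e+\delta d(t_i)$. Hence we may assume that at every node the values lie on a line with direction $D_i\not\ni e$.

Fourth, by flatness, $g_{D_i}(t_i,\cdot,\sigma)$ has a constant value $g_i(\sigma)$ on that line. Choose $s_i\in(1,2)$ at which the convex function $g_i$ is differentiable. By (4.3), $g_i'(s_i)>0$. The functions

$$\sigma_i(c)=s_i+\frac{U_i(c)}{Mg_i'(s_i)}$$

are convex, and for large $M$ they map $I_i$ into $[0,2)$. As $M\to\infty$,

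$$Mg_i(\sigma_i(c))-Mg_i(s_i)\to U_i(c)\quad\text{uniformly on }I_i.$$

Additive constants do not affect (3.1). So for large $M$ a functional of the form (4.4) has the required trap or well. Lemmas 5 and 2 complete the proof. ∎

*Proof of Theorem 1.* Suppose $F$ is not convex. If the problem is not flat, $F$ has a trap by Lemma 6. If it is flat, $F$ has a trap by Lemmas 4 and 7, since two arcs are always collinear. In either case (b) and (c) fail by Lemma 3. ∎

COROLLARY 1. *Under the hypotheses of Theorem 1, if the optimal arc is unique in every tube, then $F$ is convex.*

Convexity of $F$ need not entail that of $f$, since an exact derivative can be moved between $f$ and $l$. The pointwise convexity assumed in [11] has the following characterization.

COROLLARY 2. *Under the hypotheses of Theorem 1, let $l=0$. Then $f(t,\cdot,\cdot)$ is convex for every $t$ if and only if property* (b) *holds for the problem restricted to each subinterval of $[0,1]$.*

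*Proof.* By (2.2) the hypotheses pass to subintervals. If (b) holds on $[t,t+\delta]$, the integral over this interval is a convex functional. Apply this to arcs with prescribed initial points and constant controls, divide by $\delta$, and let $\delta\to0$. The case $t=1$ follows by continuity. The converse is clear. ∎

COROLLARY 3. *Let $G(x)$ be a continuous Riemannian metric on $R^n$, $n\ge2$, and fix two endpoints. The energy $\int\dot x\cdot G(x)\dot x\,dt$ has a unique minimizer in every tube if and only if $G$ is constant.*

*Proof.* If $G$ is constant, the energy is strictly convex. Conversely, uniqueness makes it convex by Corollary 1.

Given $a,b,v\in R^n$ and $0<s<1$, write $a=(1-s)b+sc$. Take Lipschitz arcs $x,z$ with the given endpoints and with $x(\tfrac12)=b$, $z(\tfrac12)=c$. Let $\zeta_k$ vanish until $t=\frac12$, rise with slope $k$ for a time $M/k^2$, and then return to zero with slope $-1$. Apply convexity to $x+\zeta_kv$ and $z$. Letting $k\to\infty$ and then $M\to\infty$ gives

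$$(1-s)^2\,v\cdot G(a)v\le(1-s)\,v\cdot G(b)v.$$

Now let $s\to0$, and interchange $a$ and $b$. ∎

**5. The number of local minima.** If $F$ is convex, (3.2) cannot hold for two disjoint open sets. For smooth data, the only alternative is that there is no bound at all.

SMOOTHNESS ASSUMPTION. *The first and second derivatives of $f$ in $(x,u)$ exist and are continuous in $(t,x,u)$, and $f_{uu}$ is positive definite on $V$. The function $l_1$ is of class $C^2$, and $l_0$ is the indicator of an affine set $E$.*

THEOREM 2. *Let the hypotheses of Theorem 1 and the smoothness assumption hold. If $F$ is not convex, then for every $N$ there are a tube and disjoint open sets $O^1,\dots,O^N\subset\mathscr C$ satisfying* (3.2). *Each $O^j$ contains a locally optimal arc.*

*Proof.* We may take $N\ge2$. By Lemmas 3, 6 and 7, it suffices to construct an $N$-fold well for a functional (4.5) and a collinear configuration.

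By Lemma 1, $F$ is nonconvex on some segment of Lipschitz arcs of finite cost. It is of class $C^2$ on that segment. Hence its second variation takes a negative value at some such arc $y$, with control $u$.

Let $\mathscr T$ be the Hilbert space of arcs $\eta$ with control $v\in L^2$ and with endpoint pair in the subspace parallel to $E$. For Lipschitz $\eta\in\mathscr T$,

$$F(y+\varepsilon\eta)=F(y)+\varepsilon\Lambda(\eta)+\varepsilon^2Q(\eta)+o(\varepsilon^2),$$

where $\Lambda$ is a continuous linear functional on $\mathscr A$, and

$$Q(\eta)=\int_0^1R(t,\eta,v)\,dt+R_0(\eta(0),\eta(1)).$$

Here $R(t,\cdot,\cdot)$ and $R_0$ are quadratic forms with bounded coefficients, and $R$ is uniformly positive definite in $v$. Thus $Q$ is weakly lower semicontinuous on $\mathscr T$, and $Q(\eta)\ge c\|\dot\eta\|_2^2-C\|\eta\|_2^2$ with $c>0$. Its minimum subject to $\|\eta\|_2=1$ is therefore attained, at $\xi$ say, and equals $-\kappa<0$. The form $Q+\kappa\|\cdot\|_2^2$ is nonnegative and vanishes at all multiples of $\xi$.

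Define the convex potential

$$\Gamma_\xi(t,c)=\kappa\max_{i=0,\dots,N}\big\{(2i+1)\,\xi(t)\cdot c-i(i+1)|\xi(t)|^2\big\}.$$

For $c=\lambda\xi(t)$ with $1\le\lambda\le N$,

$$\Gamma_\xi(t,c)-\kappa|c|^2=\kappa|\xi(t)|^2\max_i(\lambda-i)(i+1-\lambda).$$

This is zero for integer $\lambda$, and positive for all other $\lambda$ if $\xi(t)\ne0$. Put $\Psi=Q+\int\Gamma_\xi\,dt$, with $\Psi=+\infty$ outside $\mathscr T$. Fix $t_0$ with $\xi(t_0)\ne0$, and let $O^j$ be defined by

$$\big|\,\eta(t_0)\cdot\xi(t_0)/|\xi(t_0)|^2-j\,\big|<\tfrac12 .$$

We have $\Psi(j\xi)=0$, while $\Psi>0$ at every element of the hull of $(\xi,2\xi,\dots,N\xi)$ on $\operatorname{bd}O^j$. So this is an $N$-fold well.

By truncating the control and correcting the endpoint, choose Lipschitz $\xi_k\to\xi$ in $\mathscr T$. Set

$$\Psi_k(\eta)=\frac{F(y+\varepsilon_k\eta)-F(y)-\varepsilon_k\Lambda(\eta)}{\varepsilon_k^2}+\int_0^1\Gamma_{\xi_k}(t,\eta)\,dt,$$

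with $\varepsilon_k\to0$ so rapidly that $\Psi_k(j\xi_k)\to0$ for $j=1,\dots,N$. We claim that $(\Psi_k,(\xi_k,\dots,N\xi_k))$ approximates the well just found. Only (ii) needs proof.

The endpoint terms converge uniformly on bounded subsets of the subspace parallel to $E$. The terms involving $\Gamma_{\xi_k}$ converge uniformly on bounded sets. The remaining integrand is

$$R_k(t,c,v)=\varepsilon_k^{-2}\big[f(t,y+\varepsilon_kc,u+\varepsilon_kv)-f-\varepsilon_kf_x\cdot c-\varepsilon_kf_u\cdot v\big],$$

where $f,f_x,f_u$ are evaluated at $(t,y(t),u(t))$. It is convex in $v$ and tends to $R$ uniformly on bounded sets.

Let $R^\rho(t,c,\cdot)$ be the supremum of the affine minorants of $R(t,c,\cdot)$ whose slope has norm at most $\rho$. For $|p|\le\rho$ and bounded $c$, the function $R-p\cdot v$ exceeds its value at $v=0$ by at least $1$ on a fixed large sphere. For large $k$, convexity then confines the minimum of $R_k-p\cdot v$ to the enclosed ball. It follows that

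$$R_k\ge R^\rho-o(1),$$

uniformly in $t$, $v$ and bounded $c$.

Since $R^\rho\ge\rho|v|-C_\rho$, any sequence $\eta_k$ as in (ii) has equi-integrable controls. A subsequence converges uniformly to some $\eta$, with controls converging weakly in $L^1$ to $v$. The function $R^\rho$ is convex in $v$, and Lipschitz in bounded $c$ uniformly in $v$. Hence the lower limit of the integrals of $R_k$ is at least $\int R^\rho(t,\eta,v)\,dt$. Letting $\rho\to\infty$ shows that $\eta\in\mathscr T$ and proves (ii).

By Lemma 2, some $\Psi_k$ forms an $N$-fold well with $(\xi_k,\dots,N\xi_k)$. In the variable $w=y+\varepsilon_k\eta$, the functional $\varepsilon_k^2\Psi_k$ has the form (4.5), up to a constant. The arcs $y+j\varepsilon_k\xi_k$ are collinear at every time. ∎

*Remark.* Some smoothness is needed here. If $f(t,\cdot,\cdot)$ is convex and $l_1=-|x_1(0)|$, then $F$ is the minimum of two convex functionals. In that case (3.2) cannot hold with $N>2$.

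**6. Optimality conditions.** Call a constraint $X$ *admissible* if it has closed convex values and a strictly feasible arc, and satisfies the interiority assumption of [11]:

$$\{(t,x)\mid x\in\operatorname{int}X(t)\}=\operatorname{int}\operatorname{cl}\{(t,x)\mid x\in X(t)\},$$

relative to $[0,1]\times R^n$. Tubes are admissible. So are single linear inequalities

$$\nu(t)\cdot x(t)\le b(t),\qquad |\nu(t)|=1, \tag{6.1}$$

with $\nu,b$ continuous, provided a strictly feasible arc exists.

Let $N_X(t,x)$ be the normal cone to $X(t)$ at $x$. A vector measure is called $N_X(t,x(t))$-valued if its density with respect to its total variation lies in that cone.

DIFFERENTIABILITY ASSUMPTION. *The gradient $f_x$ exists and is continuous, and $|f_x|\le C(1+|f|)$ for $x$ in each bounded set. The function $l_1$ is of class $C^1$.*

A feasible arc $x$ is an *extremal* if there is a function $p$ of bounded variation such that

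$$u(t)\text{ maximizes } v\cdot p(t)-f(t,x(t),v)\text{ over }v\in V,\quad\text{a.e.}, \tag{6.2}$$

$$dp+\big(A^*p-f_x(t,x,u)\big)\,dt\quad\text{is }N_X(t,x(t))\text{-valued}, \tag{6.3}$$

$$(p(0),-p(1))\in\partial l_0(x(0),x(1))+\nabla l_1(x(0),x(1)). \tag{6.4}$$

We shall use [11, Thm. 5], which concerns lower semicontinuous proper convex functions $f(t,\cdot,\cdot)$ and $l$, and an admissible $X$. It assumes that $h(t,x,p)=\sup_u\{u\cdot p-f(t,x,u)\}$ is finite and summable in $t$. It also assumes that the relative interior of the domain of $l$ meets that of the set of attainable endpoint pairs. Its conclusion is that $x$ is optimal if and only if some $p$ of bounded variation satisfies

$$u\in\partial_ph,\qquad \dot p+A^*p\in-\partial_xh+N_X\quad\text{a.e.},\qquad (p(0),-p(1))\in\partial l,$$

with the singular part of $dp$ being $N_X(t,x(t))$-valued.

LEMMA 8. *Let $X$ be admissible, and let the differentiability assumption hold. A feasible arc $x$ is an extremal if and only if the one-sided derivative $F'(x;z-x)$ is nonnegative for every feasible $z$.*

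*Proof.* The function $q(t)=f_x(t,x(t),u(t))$ is summable. Let $\tilde F$ be the convex Bolza functional with running cost

$$\tilde f(t,z,v)=f(t,x(t),v)+q(t)\cdot(z-x(t)),$$

extended by $+\infty$ for $v\notin V$, and with $l_1$ replaced by its linearization at $(x(0),x(1))$. By (2.2), $\tilde F$ and $F$ are finite at the same arcs.

The quoted theorem applies to $\tilde F$. Its function $h$ is summable by superlinearity, and every endpoint pair is attainable by controllability. At $x$ its conditions are exactly (6.2)–(6.4). Thus $x$ is an extremal if and only if it minimizes $\tilde F$ over $S$.

For feasible $z$ and $z_s=x+s(z-x)$, dominated convergence gives $F(z_s)-\tilde F(z_s)=o(s)$. The domination comes from the bound on $f_x$, from (2.2), and from convexity in the control. So $F$ and $\tilde F$ have the same one-sided derivatives at $x$, and the lemma follows from the convexity of $\tilde F$. ∎

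THEOREM 3. *Let the hypotheses of Theorem 1 and the differentiability assumption hold. Then convexity of $F$ is equivalent to each of the following:*

(d) *for every admissible constraint, every extremal is optimal;*

(e) *for every admissible constraint of the form* (6.1), *every extremal is optimal.*

*Proof.* Convexity implies (d) by Lemma 8, and (d) implies (e).

Suppose $F$ is not convex. The proof of Theorem 1 gives a tube $X$ of the form (3.3) with a locally optimal arc $y$ which is not optimal. By Lemma 8, $y$ is an extremal.

Let $T$ be the closed set of times at which $y(t)\in\operatorname{bd}X(t)$. For $t\in T$, the cone $N_X(t,y(t))$ is the ray generated by a unit vector $\nu(t)$. This vector is $\varepsilon^{-1}$ times the difference between $y(t)$ and its projection on the segment in (3.3), so it is continuous on $T$. Since $n\ge2$, it extends to a continuous unit vector function on $[0,1]$. For instance, cross each interior gap of $T$ along a shortest arc of the sphere, and continue by constants at the ends.

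Put $b(t)=\max\{\nu(t)\cdot c\mid c\in X(t)\}$. The half-spaces (6.1) contain the sets $X(t)$ and form an admissible constraint. Their normal cones at $y(t)$ contain $N_X(t,y(t))$. Hence $y$ is still an extremal, and it is still not optimal. ∎

**7. Sharpness of the hypotheses.** In this section $A=0$ and $V=R^n$.

*Dimension one.* Let $n=1$, $l=0$ and $f=e^{2x}u^2$. The substitution $y=e^x$ preserves intervals and turns $F$ into $\int\dot y^2\,dt$. Hence (b) and (c) hold. But $F$ is not even quasiconvex. For a nonconstant Lipschitz arc $x$ and a constant $c$, we have $F(c)=0$, while $F((x+c)/2)=e^cF(x/2)$ is unbounded in $c$.

*Proper state domains.* Let $\Omega\ne R^n$ be open, convex and nonempty. Choose coordinates so that $\Omega$ lies in $\{x_1>0\}$ and meets the first axis. The projective map $P(x)=(1,x_2,\dots,x_n)/x_1$ preserves convexity of subsets of this half-space. For $l=0$ and $f=|DP(x)u|^2$, properties (b) and (c) therefore hold for all tubes in $\Omega$.

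For a nonconstant Lipschitz arc in $\Omega$ on the first axis, regarded as a scalar function,

$$F(x+sx^2)=F(x)-2s^2\int_0^1(\dot x/x)^2\,dt+O(s^3).$$

So $F$ is not quasiconvex on the arcs in $\Omega$.

*Growth.* If $f(0,0,u)\le C\gamma(|u|)$ for large $|u|$, and $\liminf\log\gamma(r)/\log r<\infty$, then the growth assumption holds. No other bound will do.

THEOREM 4. *Let $n\ge2$, and let $\gamma>0$ satisfy $\log\gamma(r)/\log r\to\infty$. There are $C^\infty$ functions $f(x,u)$ and $l$, satisfying all the preceding assumptions except that of growth, with the following properties. For $x$ in any bounded set, $f(x,u)=O(\gamma(|u|))$ as $|u|\to\infty$. Conditions* (b)–(e) *hold, but $F$ is not convex.*

*Proof.* Choose a smooth nondecreasing $q$ on $[0,\infty)$, equal to $4$ on $[0,1]$ and tending to infinity, with $r^{q(r)}\le\gamma(r)$ for large $r$. Put

$$\Theta(r)=\exp\int_1^r q(s)\,\frac{ds}{s},\qquad f_0(x,u)=e^{|x|^2}\Theta(|u|).$$

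Then $f_0$ is smooth, $\Theta(r)\ge r^4$, and $\Theta(r)\le\gamma(r)$ for large $r$.

Primes will denote derivatives in a direction $(\xi,v)$. For $u\neq0$ let $\alpha=(\log\Theta(|u|))'$ and $\beta=2x\cdot\xi$. Since $q$ is nondecreasing, $(\log\Theta(|u|))''\ge-\alpha^2/q$. Therefore

$$f_0''/f_0\ge(\alpha+\beta)^2-\alpha^2/q+2|\xi|^2 .$$

Using $\alpha^2\le2(\alpha+\beta)^2+8|x|^2|\xi|^2$, we obtain

$$f_0''\ge\frac{(f_0')^2}{2f_0}+f_0|\xi|^2\qquad\text{if } q(|u|)>4+8|x|^2. \tag{7.1}$$

For bounded $x$, the remaining values of $u$ are bounded. So there is a smooth convex $\psi(x)$ with $\psi\ge f_0+2$ at all the remaining points. Let $\chi$ be smooth and convex, with $\chi(s)=0$ for $s\le-1$ and $\chi(s)=s$ for $s\ge1$. Then

$$f_1=\psi+\chi(f_0-\psi)$$

is smooth and convex, and $f_1\ge\max\{f_0,\psi\}$. For bounded $x$ it equals $f_0$ when $|u|$ is large. By (7.1) and compactness, there is a constant $C_1>0$ with

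$$f_1''+C_1(|\xi|^2+|v|^2)\ge\frac{(f_1')^2}{2f_1}+f_1|\xi|^2\qquad\text{for }|x|\le2. \tag{7.2}$$

Define

$$f=f_1+C_1|x|^2+C_2(|u|^2+|x|^4),$$

$$l(c,\tilde c)=C_3c_1+\mu\cos c_1+\tfrac{\mu}{2}(c_2^2+\dots+c_n^2).$$

Fix $\mu>f_{x_1x_1}(0,0)$; this derivative does not depend on $C_2$. The constants $C_2\ge\max\{C_1,2\mu\}$ and then $C_3$ will be taken large. The assumptions and the bound on $f$ are immediate from its form for large $|u|$. The functional $F$ is not convex, because its second derivative along constant arcs on the first axis is negative at $0$.

Let $x$ and $x+\xi$ have finite cost, and put $\Phi(s)=F(x+s\xi)$. Since $f$ is smooth and convex, monotone convergence and Tonelli's theorem show that $\Phi'$ is locally absolutely continuous on $(0,1)$. They also show that $\Phi'$, and almost everywhere $\Phi''$, are obtained by differentiating under the integral. We claim that

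$$\Phi''(s)<0\quad\Longrightarrow\quad|\Phi'(s)|\ge|\xi(0)|>0. \tag{7.3}$$

Suppose $\Phi''(s)<0$, and write $y=x+s\xi$. Then $l''<0$, so $\xi(0)\ne0$. By homogeneity in the direction, normalize $|\xi(0)|=1$. The form of $l$ gives $|\xi_1(0)|\ge1/\sqrt2$ and $\int f''\,dt<\mu$. Since

$$f''\ge2C_2|\dot\xi|^2+4C_2|y|^2|\xi|^2,$$

we find $\int|\dot\xi|^2dt\le\frac14$. Hence $\frac12\le|\xi|\le\frac32$, and then $\int|y|^2dt\le\mu/C_2$. By (7.2),

$$\int_{\{|y|\le2\}}f_1\,dt\le4\mu,\qquad\int_{\{|y|\le2\}}\frac{(f_1')^2}{f_1}\,dt\le2\mu. \tag{7.4}$$

The set where $|y|\ge1$ has measure at most $\mu/C_2<1$. If $|y|$ ever reached $2$, the arc would cross the shell $1\le|y|\le2$ within that length of time. Since $f_1\ge|\dot y|^4$, Hölder's inequality would give $1\le(4\mu)^{1/4}(\mu/C_2)^{3/4}$. Fix $C_2$ so large that this is false.

Then $|y|<2$ throughout. By (7.4) and the Cauchy–Schwarz inequality, $|\int f'\,dt|$ is bounded independently of $C_3$. On the other hand, $|l'|\ge C_3/\sqrt2-3\mu$. A large $C_3$ proves (7.3).

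If $\xi(0)=0$, then $\Phi$ is convex. Otherwise, (7.3) shows that the truncation of $\Phi'$ to $[-|\xi(0)|,|\xi(0)|]$ is nondecreasing. In both cases $\Phi$ is quasiconvex, and $\Phi'(0^+)\ge0$ implies $\Phi(1)\ge\Phi(0)$. The first fact gives (c). The second gives (b) and, by Lemma 8, (d) and (e). ∎
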